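# Sliding-Mode Nash Equilibrium Seeking: Which Dithers Give a Finite Settling Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the relay Nash equilibrium seeking scheme of [1], equipped with a washout filter, settles in finite time. We consider diagonally dominant $N$-player games, odd analytic dither waveforms with rationally independent frequencies, and tunings with separated time scales. For generic externalities, the time needed to reach accuracy $\varepsilon$ has exact order $1$, $\log\log(1/\varepsilon)$ or $\log(1/\varepsilon)$. It is then bounded if and only if, for each player, the reciprocal vanishing orders of its *rivals'* waveforms sum to less than one. Pure sinusoids give a bounded time only when all externalities vanish at the equilibrium. If the waveforms are sums of sine harmonics, exactly $\lfloor N^2/2\rfloor+2$ harmonics in total are needed to serve every game in the class. Finally, as the bound on the unknown externalities grows, the best guaranteed settling time tends to the sum of the players' ideal reaching times instead of their maximum. The bounds are proved for the non-averaged closed loop.

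## I. INTRODUCTION

In a noncooperative game, each payoff depends on the actions of all players. At a Nash equilibrium [2], a player's payoff is stationary in its own action, but it usually remains sensitive to the actions of the others. These sensitivities are the *externalities*.

Nash equilibrium seeking (NES) finds the equilibrium from payoff measurements alone. In the classical scheme [3], each player runs an extremum seeking (ES) loop [4] with its own sinusoidal dither. Externalities make the rivals' dithers appear in the measured payoff, but a proportional control law averages them out. The average system converges exponentially.

Several nonsmooth designs aim at faster convergence. Sliding-mode ES with a periodic switching function was studied in [5]. Fixed-time NES, in which a nonsmooth law acts on a low-pass filtered estimate, was obtained in [6]. Rodrigues, Oliveira, Krstić and Başar [1] proposed a simpler scheme for quadratic duopolies: feed the demodulated payoff directly to a relay. They state that a residual set is reached in a time that stays bounded as the set shrinks. Unit-vector versions for a single objective followed in [7], [8]. Sign feedback in games is also studied in [9], where comparisons are made with the rivals' actions held fixed.

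The average system in [1] replaces the average of a sign by the sign of an average. These differ, because the rivals' dithers reach the relay before any averaging takes place. Near the equilibrium they even dominate its input. This raises the question answered here: *which dithers allow the players to keep a finite settling time while disturbing one another's relays?*

We derive the correct average system and obtain a sharp criterion, together with the exact order of the settling time when the criterion fails (Theorem 1). This gives the minimum number of harmonics (Corollary 1). We then find the best settling time that any choice of admissible waveforms can guarantee against large unknown externalities (Theorem 2). For the duopoly of [1], sinusoids do not give a finite settling time, whereas adding a third harmonic does.

That a dither smooths a nonlinearity through its amplitude distribution is classical; see Zames and Shneydor [10] and Iannelli et al. [11]. The averaging theorem of [11] assumes a bounded amplitude density, while our positive results exploit unbounded ones. The effect of dither shape on proportional ES was studied in [12]. The exponent in our criterion is familiar from the asymptotics of sublevel sets of sums of powers [13], and we prove the estimates we need directly. To our knowledge, its role in the settling time of a game has not been identified before.

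## II. $N$-PLAYER GAME WITH EXTERNALITIES: GENERAL FORMULATION

There are $N\ge2$ players. Player $i$ chooses $\theta_i\in\mathbb R$ to maximize an unknown payoff $J_i\in C^2(\mathbb R^N)$. Write
$$g_{ij}=\frac{\partial J_i}{\partial\theta_j},\qquad G_i=g_{ii},\qquad H_{ij}=\frac{\partial G_i}{\partial\theta_j},$$
so that $G$ is the pseudogradient. The following assumption is in force throughout.

**Assumption 1.** There is a point $\theta^*$ with $G(\theta^*)=0$, and there are constants $w_1,\dots,w_N,\gamma>0$ such that
$$w_iH_{ii}(\theta)+\sum_{j\ne i}w_j|H_{ij}(\theta)|\le-\gamma\qquad\text{for all }i\text{ and }\theta .$$

The assumption of [1] is the quadratic two-player case, with the weights $w_i$ equal to the control gains.

We use the norm $\|x\|=\max_i|x_i|/w_i$. An index $i$ is *leading* at $x\neq0$ if $|x_i|=w_i\|x\|$. Integrating $H$ along the segment from $\theta^*$ to $\theta^*+x$ gives
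$$\operatorname{sgn}(x_i)\,G_i(\theta^*+x)\le-\gamma\|x\|\qquad\text{for every leading }i. \tag{1}$$
Each $J_i$ is strictly concave in $\theta_i$, so $\theta^*$ is the unique Nash equilibrium. The externalities, and the set of rivals that affect player $i$, are
$$e_{ij}=g_{ij}(\theta^*)\quad(j\ne i),\qquad \mathcal N_i=\{j\ne i: e_{ij}\neq0\}.$$

### A. Probing Signals

A *waveform* is a nonzero, odd, $2\pi$-periodic, real-analytic function. Player $j$ uses the dither $a\,s_j(\omega_jt)$, where $a>0$ and relative amplitudes are absorbed in the waveform $s_j$. The *order* $m_j$ of $s_j$ is the largest multiplicity of its real zeros. For example, $\sin^m$ with $m$ odd has order $m$.

The frequencies are $\omega_j=\omega\,\omega_j'$. Except in Propositions 1 and 2, the fixed numbers $\omega_j'>0$ are linearly independent over $\mathbb Q$.

### B. Closed-Loop System

With gains $K_i>0$ and a washout frequency $h>0$, the closed loop is
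$$
\begin{aligned}
\theta_i&=\hat\theta_i+a\,s_i(\omega_it),& y_i&=J_i(\theta),\\
\dot\eta_i&=h\,(y_i-\eta_i),& \hat G_i&=\tfrac2a\,s_i(\omega_it)\,(y_i-\eta_i),\\
\dot{\hat\theta}_i&\in K_i\operatorname{Sgn}(\hat G_i).
\end{aligned}\tag{2}
$$
Here $\operatorname{Sgn}(z)=\{\operatorname{sgn}z\}$ for $z\ne0$, and $\operatorname{Sgn}(0)=[-1,1]$. The right-hand side is upper semicontinuous with compact convex values, and $|\dot{\hat\theta}_i|\le K_i$. Hence absolutely continuous solutions exist for all forward time. They include the Filippov solutions. We put $\tilde\theta=\hat\theta-\theta^*$.

The equations of [1] have sinusoidal dithers and no washout filter. We include this standard filter [4] for the following reason.

**Proposition 1.** *Replace the filter in (2) by $\eta\equiv0$. Let $s_i=b_i\sin$ with $b_i>0$, and let the $\omega_i'>0$ be arbitrary. Suppose that $J_i(\theta^0)>0$ for all $i$. If $a$ and $1/\omega$ are small enough, every solution with $\hat\theta(0)=\theta^0$ satisfies*
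$$0\le\hat\theta_i(t)-\theta_i^0\le\pi K_i/\omega_i\qquad\text{for all }t\ge0 .$$

*Proof:* While all payoffs are positive, $\dot{\hat\theta}_i=K_i\operatorname{sgn}\sin(\omega_it)$ almost everywhere. So $\hat\theta_i$ is a triangular wave with the stated range. For small $a$ and $1/\omega$, this keeps $\theta$ inside a neighborhood of $\theta^0$ on which the payoffs are positive. $\square$

Thus the error estimate of [1, Theorem 1] fails, for the equations as written there, whenever the equilibrium payoffs are positive.

### C. Time Scales and Settling Time

We measure the separation of time scales in a tuning $(a,h,\omega)$ by
$$\mu=a+\frac1{ah}+\frac h\omega .$$
For instance, $h=a^{-2}$ and $\omega=a^{-3}$ give $\mu=3a$. Note that $\mu\to0$ forces $h,\omega\to\infty$.

Fix $R>0$ and $Q\ge0$, and consider all solutions of (2) with $\|\tilde\theta(0)\|\le R$ and $|\eta_i(0)|\le Q$. Let $T_\varepsilon\in[0,\infty]$ be the infimum of the times after which all of them satisfy $\|\theta(t)-\theta^*\|\le\varepsilon$ forever. This number depends on the tuning. The *settling time* is
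$$T^*=\sup_{\varepsilon>0}\ \limsup_{\mu\to0}\ T_\varepsilon .$$
So $T^*<\infty$ means that one deadline can be met at every accuracy, by refining the tuning while the gains stay fixed. This is the practical finite-time property sought in [1].

### D. Average Closed-Loop System

Let $\phi_1,\dots,\phi_N$ be independent and uniform on $[0,2\pi)$. Inside probabilities and expectations, $s_j$ stands for $s_j(\phi_j)$. These variables are independent and symmetric, and their laws have no atoms. With $g_{ij}$ and $G_i$ evaluated at $\theta^*+x$, define
$$Z_i=\sum_{j\ne i}g_{ij}s_j,\qquad p_i(x)=\mathbb P\big(|Z_i|\le|G_is_i|\big).$$
Thus $p_i$ is the fraction of time during which the signal of player $i$ dominates the interference from its rivals. The average system is
$$\dot x_i\in K_i\,p_i(x)\operatorname{Sgn}\big(G_i(\theta^*+x)\big). \tag{3}$$
The system analyzed in [1] is (3) with $p_i\equiv1$. We call it the *ideal* system.

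**Lemma 1.** *Consider solutions of (2) with tunings $\mu_n\to0$, started at arbitrary times $t_n$ from a bounded set of states $(\tilde\theta,\eta)$. Then a subsequence of $x^n(t)=\tilde\theta^n(t_n+t)$ converges locally uniformly on $[0,\infty)$ to a solution of (3).*

*Proof:* Since $|\dot x_i^n|\le K_i$, a subsequence converges locally uniformly to some $x$ with $|\dot x_i|\le K_i$. Put $\phi_j^n(t)=\omega_j(t_n+t)$ and measure time from $t_n$. On a bounded interval, Taylor's formula gives
$$y_i=J_i(\hat\theta)+a\sum_jg_{ij}(\hat\theta)\,s_j(\phi_j^n)+O(a^2).$$

Insert this in the variation-of-constants formula for $\eta_i$. The first term is uniformly Lipschitz in time. Together with the initial condition, it contributes $J_i(\hat\theta(t))+O(1/h+e^{-ht})$. Each $s_j(\phi_j^n(t))$ has a primitive of size $O(1/\omega)$, and $g_{ij}(\hat\theta)$ is uniformly Lipschitz in time. Integration by parts therefore bounds the second contribution by $O(ah/\omega)$. The third is $O(a^2)$. Using $e^{-ht}\le1/(ht)$, we obtain
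$$\frac{y_i-\eta_i}{a}=\sum_jg_{ij}(\hat\theta)\,s_j(\phi_j^n)+O\big(\mu_n(1+1/t)\big).$$
Hence $\hat G_i-f_i(x(t),\phi^n(t))\to0$ uniformly on each $[t',t'']\subset(0,\infty)$, where $f_i(x,\phi)=2s_i(G_is_i+Z_i)$.

For every continuous $F$ on $[t',t'']\times\mathbb T^N$,
$$\int_{t'}^{t''}F(t,\phi^n(t))\,dt\to\int_{t'}^{t''}\mathbb E\,F(t,\phi)\,dt. \tag{4}$$
Indeed, by uniform approximation it suffices to check $F=b(t)e^{\mathrm ik\cdot\phi}$ with $k\in\mathbb Z^N$. For $k\ne0$ we have $k\cdot\omega'\ne0$, and the Riemann–Lebesgue lemma applies.

Let $\sigma_\delta$ be continuous and nondecreasing, equal to $-1$ on $(-\infty,-2\delta]$ and to $1$ on $[-\delta,\infty)$. For large $n$, we have $\dot x_i^n\le K_i\sigma_\delta(f_i(x,\phi^n))$ almost everywhere on $[t',t'']$. Apply (4) and then let $\delta\to0$:
$$x_i(t'')-x_i(t')\le K_i\int_{t'}^{t''}\big[\mathbb E\operatorname{sgn}f_i+\mathbb P(f_i=0)\big]dt .$$
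The corresponding lower bound is proved in the same way. Thus, almost everywhere,
$$|\dot x_i-K_i\,\mathbb E\operatorname{sgn}f_i|\le K_i\,\mathbb P(f_i=0).$$

If $\nabla J_i(\theta^*+x)=0$, then $p_i=1$, and (3) only requires $|\dot x_i|\le K_i$. Otherwise, the events $f_i=0$ and $|Z_i|=|G_is_i|$ have probability zero. Since $(s_i,Z_i)$ and $(-s_i,Z_i)$ have the same law,
$$\mathbb E\operatorname{sgn}f_i=\tfrac12\mathbb E\big[\operatorname{sgn}(G_i|s_i|+Z_i)+\operatorname{sgn}(G_i|s_i|-Z_i)\big]=p_i\operatorname{sgn}G_i .$$
This gives (3). $\square$

The lower bounds in Theorem 1 use a nondegeneracy condition.

**Assumption 2.** For each $i$, we have $\sum_{j\in\mathcal N_i}e_{ij}v_j\ne0$ whenever each $v_j$ is a critical value of $s_j$ and the $v_j$ are not all zero.

A waveform has finitely many critical values. So, for given waveforms, Assumption 2 excludes only externalities lying in finitely many hyperplanes. It holds automatically in every duopoly.

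## III. STABILITY ANALYSIS

Below, $c$ and $C$ denote positive constants that do not depend on $\varepsilon$, on the state or on the tuning.

### A. Lyapunov Function

We use $V=\|x\|$, the standard Lyapunov function for diagonally dominant systems. Consider a solution of (3) at a time $t>0$ when $V>0$ and both $V$ and $x$ are differentiable. For a leading index $i$, the nonnegative function $V-|x_i|/w_i$ vanishes at $t$, and hence so does its derivative. By (1),
$$\dot V=-\frac{K_i}{w_i}\,p_i(x)\qquad\text{for every leading }i. \tag{5}$$
In particular, $V$ is nonincreasing.

Let $B$ be the maximum of $|g_{ij}(\theta^*+x)|$ over all $i,j$ and $\|x\|\le R$. Define
$$q_i(u)=\mathbb P\big(|s_j|\le u|s_i|\text{ for all }j\ne i\big).$$
For $u>0$, this function is positive, continuous and nondecreasing. By (1),
$$p_i(x)\ge q_i\Big(\frac{\gamma\|x\|}{NB}\Big)\qquad\text{if }i\text{ is leading and }0<\|x\|\le R. \tag{6}$$

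The next lemma carries bounds for (3) over to the actual loop.

**Lemma 2.** *Let $0<\varepsilon<R$ and $T>0$.*

*(a) If every solution of (3) with $V(0)\le R$ has $V(T)\le\varepsilon/2$, then $T_\varepsilon\le T$ for all small $\mu$.*

*(b) If there is $x^0$ with $\|x^0\|\le R$ such that every solution of (3) from $x^0$ has $V(T)>\varepsilon$, then $T_\varepsilon\ge T$ for all small $\mu$.*

*Proof:* (a) Choose $Q'\ge Q$ that bounds all $|J_i|$ on the actions reachable within time $T$ from $\|\tilde\theta\|\le R$ when $a\le1$. Consider an interval $[t_0,t_0+T]$ with $\|\tilde\theta(t_0)\|\le R$ and $|\eta_i(t_0)|\le Q'$. The bound on $\eta_i$ persists on this interval. For small $\mu$, uniformly in $t_0$ and in the solution,
$$\|\tilde\theta(t_0+T)\|\le\tfrac23\varepsilon,\qquad\max_{[t_0,t_0+T]}\|\tilde\theta\|\le\|\tilde\theta(t_0)\|+\tfrac16\varepsilon .$$
Otherwise Lemma 1 would give a solution of (3) that violates the hypothesis or the monotonicity of $V$. Apply these bounds successively at $t_0=0,T,2T,\dots$. They give $\|\tilde\theta(t)\|\le5\varepsilon/6$ for all $t\ge T$. The dither adds at most $\varepsilon/6$ for small $a$.

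(b) Otherwise, along a sequence $\mu_n\to0$, solutions from $(\tilde\theta,\eta)=(x^0,0)$ satisfy $\|\theta(T)-\theta^*\|\le\varepsilon$. Lemma 1 then gives a solution of (3) from $x^0$ with $V(T)\le\varepsilon$. $\square$

### B. Effective Relay Gain Near the Equilibrium

Associate with player $i$ the exponent
$$\lambda_i=\sum_{j\in\mathcal N_i}\frac1{m_j}.$$
It depends only on the waveforms of the rivals. We classify the players and define functions $\rho_i$ as follows.

| Type of player $i$ | Condition | $\rho_i(r)$ |
|---|---|---|
| fast | $\lambda_i<1$ | $r^{\lambda_i}$ |
| critical | $\lambda_i=1$ and $\mathcal N_i$ has at least two elements | $r\log(1/r)$ |
| slow | all other cases | $r$ |

**Lemma 3.** *There is $r_0\in(0,R]$ such that the following hold for $0<r=\|x\|\le r_0$.*

*(a) If $i$ is leading, then $p_i(x)\ge c\rho_i(r)$.*

*(b) Under Assumption 2, $p_i(x)\le C\rho_i(r)$ for every $i$.*

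*(c) If each $s_j$ is a multiple of an odd power of the sine, then $p_i(x)\le C\max\{\rho_i(r),\,r\log(1/r)\}$ for every $i$, without Assumption 2.*

*Proof:* We use one elementary fact. Near a zero $\phi^0$ of multiplicity $k$ of an analytic function $u$,
$$|u|\asymp|\phi-\phi^0|^k,\qquad |u'|\asymp|\phi-\phi^0|^{k-1}.$$
So each of the two monotone branches of $u$ carries Lebesgue measure to a measure with density comparable to $|u|^{1/k-1}$.

(a) Fix $b_0>0$ with $\mathbb P(|s_i|\ge b_0)>0$. On this event, (1) gives $|G_is_i|\ge2\delta$, where $\delta=\gamma b_0r/2$.

For $j\notin\mathcal N_i\cup\{i\}$ we have $|g_{ij}|\le Cr$. If the corresponding $|s_j|$ are below a suitable constant, these terms contribute at most $\delta$ to $|Z_i|$. This event has a fixed positive probability. By independence,
$$p_i(x)\ge c\,\mathbb P\Big(\Big|\sum_{j\in\mathcal N_i}X_j\Big|\le\delta\Big),\qquad X_j=g_{ij}s_j .$$
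This proves the claim when $n=|\mathcal N_i|$ is zero.

Let $n\ge1$. For small $r$ and $j\in\mathcal N_i$, the coefficient $|g_{ij}|$ lies between $|e_{ij}|/2$ and $2|e_{ij}|$. By the fact above and by symmetry, $X_j$ has density at least $c|u|^{1/m_j-1}$ on a fixed set $0<|u|\le u_0$. The event that all $|X_j|\le\delta/n$ therefore has probability at least $cr^{\lambda_i}$. This settles fast players and the case $n=1$.

For $n\ge2$, fix $k\in\mathcal N_i$. For each scale $\ell\in\{u_0/n,\ u_0/(2n),\ u_0/(4n),\dots\}$ with $\ell\ge\delta$, consider the event
$$\frac\ell2<X_j\le\ell\quad(j\in\mathcal N_i\setminus\{k\}),\qquad\Big|\sum_{j\in\mathcal N_i}X_j\Big|\le\delta .$$
Given the other variables, $X_k$ ranges over an interval of length $2\delta$ inside $[-n\ell,n\ell]$. Its density there is at least $c\ell^{1/m_k-1}$. So the event has probability at least $c\delta\ell^{\lambda_i-1}$.

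The first scale gives the bound $cr$. The events for different scales are disjoint, and there are at least $c\log(1/r)$ of them. When $\lambda_i=1$, their union gives $cr\log(1/r)$.

(b) The claim is trivial if $\mathcal N_i$ is empty. Otherwise put $Z^*=\sum_{j\in\mathcal N_i}e_{ij}s_j$. Since $|G_i|\le Cr$ and $|g_{ij}-e_{ij}|\le Cr$, we have
$$p_i(x)\le\mathbb P(|Z^*|\le Cr).$$
As $\rho_i(Cr)\asymp\rho_i(r)$, it suffices to bound $\mathbb P(|Z^*|\le r)$.

By compactness, it is enough to estimate the contribution of a small box around each point $\phi^0$ of the torus of phases $(\phi_j)_{j\in\mathcal N_i}$. If $Z^*(\phi^0)\ne0$, this contribution is zero for small $r$. Otherwise
$$Z^*=\sum_ju_j,\qquad u_j=e_{ij}\big(s_j(\phi_j)-s_j(\phi_j^0)\big).$$
Let $k_j$ be the multiplicity of the zero of $u_j$ at $\phi_j^0$, and put $\beta=\sum_j1/k_j$. On a small box, $|u_j|\le1$, and the joint density of the $u_j$ is at most $C\prod_j|u_j|^{1/k_j-1}$.

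If some $k_j=1$, integrating first in that variable gives a contribution $O(r)$.

Suppose now that all $k_j\ge2$. The region $\max_j|u_j|\le r$ contributes $O(r^\beta)$. On a shell $\ell/2<\max_j|u_j|\le\ell$, integrate first in the variable of largest modulus. This gives $O(r\ell^{\beta-1})$. Summing over dyadic $\ell\in(r,1]$ bounds the contribution of the box by
$$O(r^\beta)\ \text{ if }\beta<1,\qquad O(r\log(1/r))\ \text{ if }\beta=1,\qquad O(r)\ \text{ if }\beta>1. \tag{7}$$
Each $s_j(\phi_j^0)$ is a critical value, so Assumption 2 forces all of them to vanish. Hence $2\le k_j\le m_j$ and $\beta\ge\lambda_i$. In particular, this case cannot occur when $\mathcal N_i$ consists of one rival of order one. In all remaining cases, (7) is $O(\rho_i(r))$.

(c) The only new case is that all $k_j\ge2$ while some $s_j(\phi_j^0)\ne0$. Since $Z^*(\phi^0)=0$, at least two of these values are nonzero. At a nonzero critical value of a power of the sine, $k_j=2$. Thus $\beta\ge1$, and (7) is $O(r\log(1/r))$. $\square$

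### C. The Three Regimes

Define
$$\tau(\varepsilon)=\begin{cases}1&\text{if all players are fast},\\ \log\log(1/\varepsilon)&\text{if some player is critical and none is slow},\\ \log(1/\varepsilon)&\text{if some player is slow}.\end{cases}$$

**Theorem 1.** *Consider (2) under Assumption 1, with any positive gains, any waveforms and rationally independent frequencies. There are $c,C,\varepsilon_0>0$, and for each $\varepsilon\in(0,\varepsilon_0]$ a number $\mu_0(\varepsilon)>0$, such that every tuning with $\mu\le\mu_0(\varepsilon)$ satisfies:*

*(a) $T_\varepsilon\le C\tau(\varepsilon)$;*

*(b) $T_\varepsilon\ge c\,\tau(\varepsilon)$, provided that Assumption 2 holds.*

*Moreover, if Assumption 2 holds, or if every waveform is a multiple of an odd power of the sine, then*
$$T^*<\infty\quad\Longleftrightarrow\quad\sum_{j\in\mathcal N_i}\frac1{m_j}<1\ \text{ for every }i. \tag{8}$$

*Proof:* After decreasing $r_0$, one of the functions $\rho_i$ is the smallest on all of $(0,r_0]$. Call it $\rho$. For each fixed small $r_1>0$,
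$$\int_\varepsilon^{r_1}\frac{dr}{\rho(r)}\asymp\tau(\varepsilon)\qquad(\varepsilon\to0). \tag{9}$$

(a) By (5) and (6), $\dot V\le-c$ when $r_0\le V\le R$. By (5) and Lemma 3(a), $\dot V\le-c\rho(V)$ when $0<V\le r_0$. By (9), $V$ falls to $\varepsilon/2$ within time $C\tau(\varepsilon)$. Lemma 2(a) gives the claim.

(b) Let $\mathcal S=\{i:\rho_i=\rho\}$ and $W=\max_{i\in\mathcal S}|x_i|/w_i$. By Lemma 3(b),
$$|\dot W|\le C\rho(V)\qquad\text{almost everywhere on }\{0<V\le r_0\}.$$
When $V>W$, a leading index $k$ lies outside $\mathcal S$. Then Lemma 3(a) gives
$$\dot V-\dot W\le-c\rho_k(V)+C\rho(V).$$
For $k\notin\mathcal S$, the ratio $\rho_k(r)/\rho(r)$ tends to infinity as $r\to0$. So the right-hand side is negative for $0<V\le r_1$, where $r_1\le r_0$ is small enough.

Start (3) at $x^0=r_1(w_1,\dots,w_N)$. Then $V\le r_1$ for all time. The nonnegative Lipschitz function $V-W$ starts at zero and has negative derivative almost everywhere on the set where it is positive. It therefore remains zero. Hence $\dot V\ge-C\rho(V)$ while $V>0$. By (9), every solution from $x^0$ has $V(c\tau(\varepsilon))>\varepsilon$ for a suitable $c$. Lemma 2(b) gives the claim.

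Under Assumption 2, (8) follows from (a) and (b). For powers of the sine, sufficiency in (8) again follows from (a). For necessity, suppose that some $\lambda_i\ge1$. Repeat the proof of (b) with $\mathcal S=\{i:\lambda_i\ge1\}$ and $\rho(r)=r\log(1/r)$, using Lemma 3(c). This gives $T_\varepsilon\ge c\log\log(1/\varepsilon)$ for small $\mu$, so $T^*=\infty$. $\square$

For example, take $s_j=\sin^3$ and generic nonzero externalities. The time $T_\varepsilon$ is bounded for two or three players. It has order $\log\log(1/\varepsilon)$ for four players, and order $\log(1/\varepsilon)$ for five or more.

### D. Minimum Number of Harmonics

We say that $s_j$ has $n_j$ *harmonics* if it is a linear combination, with nonzero coefficients, of $n_j$ distinct functions $\sin(k\phi)$, where $k$ is a positive integer.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) With pure sinusoids, $T^*<\infty$ if and only if all externalities $e_{ij}$ vanish.*

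*(b) There are waveforms with $\lfloor N^2/2\rfloor+2$ harmonics in total for which $T^*<\infty$ in every game satisfying Assumption 1.*

*(c) With fewer harmonics in total, $T^*=\infty$ in every such game in which all externalities are nonzero and Assumption 2 holds.*

*Proof:* (a) Here $\lambda_i=|\mathcal N_i|$, and (8) applies.

(b) The waveform $\sin^{2n-1}$ has $n$ harmonics. For even $N$, give $\sin^{N+1}$ to two players and $\sin^{N-1}$ to the others. The total is $N^2/2+2$, and
$$\lambda_i\le\frac{N-2}{N-1}+\frac1{N+1}<1 .$$
For odd $N$, give $\sin^{N-2}$ to $(N-3)/2$ players and $\sin^N$ to the others. The total is $(N^2+3)/2$, and
$$\lambda_i\le\frac{N-3}{2(N-2)}+\frac{N+1}{2N}=1-\frac1{N(N-2)}<1 .$$
In both cases Theorem 1(a) applies.

(c) A waveform with $n_j$ harmonics is a nonzero solution of a homogeneous linear differential equation of order $2n_j$ with constant coefficients. Hence $m_j\le2n_j-1$.

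Suppose that $T^*<\infty$, and label the players so that $n_N$ is largest. By (8), $\lambda_N<1$. The Cauchy–Schwarz inequality gives
$$(N-1)^2\le\lambda_N\sum_{j<N}m_j<\sum_{j<N}(2n_j-1).$$
So $\sum_{j<N}n_j\ge N(N-1)/2+1$. The mean of these $n_j$ exceeds $N/2$, so $n_N\ge\lfloor N/2\rfloor+1$. The two bounds add up to $\lfloor N^2/2\rfloor+2$. $\square$

### E. The Best Guaranteed Settling Time

Player $i$ needs time $Rw_i/K_i$ to remove its largest initial error at full speed. By (5) with $p_i\equiv1$, the ideal system has worst-case reaching time exactly $\max_iRw_i/K_i$. For the actual loop, the relevant quantity is
$$\Sigma=\sum_{i=1}^N\frac{Rw_i}{K_i}.$$

To model unknown externalities, fix a game with the constant $B$ of (6), and consider the family
$$J_i^d(\theta)=J_i(\theta)+\sum_{j\ne i}d_{ij}\theta_j,\qquad|d_{ij}|\le D .$$
All these games have the same pseudogradient, best responses and Nash equilibrium. Let $T^*(s,d)$ be the settling time of the game $J^d$ with waveforms $s=(s_1,\dots,s_N)$.

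**Theorem 2.** *Under Assumption 1 and with rationally independent frequencies, for every $D>0$,*
$$\frac{\Sigma}{1+N^2B/D}\ \le\ \inf_s\ \sup_{|d_{ij}|\le D}T^*(s,d)\ \le\ \Sigma .$$
*The upper bound remains valid when the infimum is restricted to odd powers of the sine.*

*Proof:* *Lower bound.* Fix the waveforms. In the game $J^d$, for all $\|x\|\le R$,
$$p_i(x)\le P_i(d):=\mathbb P\Big(\Big|\sum_{j\ne i}d_{ij}s_j\Big|\le NB\max_{1\le j\le N}|s_j|\Big).$$
Draw the $d_{ij}$ independently and uniformly from $[-D,D]$. Fix phases for which the $s_j$ are not all zero, and let $k$ maximize $|s_k|$. For $i\ne k$, given the other entries, the event defining $P_i$ confines $d_{ik}$ to an interval of length $2NB$. Its probability over $d$ is thus at most $NB/D$. For $i=k$ we use the bound $1$. By Fubini's theorem, some $d$ satisfies
$$\sum_iP_i(d)\le A:=1+N^2B/D .$$

In this game, start (3) at $x^0=R(w_1,\dots,w_N)$ and put $U=\sum_i|x_i|/K_i$. The solution stays in $\|x\|\le R$, so $\dot U\ge-\sum_ip_i\ge-A$. Also $U(0)=\Sigma$ and $U\le\Sigma V/R$. Therefore
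$$V(T)\ge R\,(1-AT/\Sigma).$$
For each $0<T<\Sigma/A$, Lemma 2(b) with a small enough $\varepsilon$ gives $T^*(s,d)\ge T$.

*Upper bound.* Put $\kappa=\gamma/(N(B+D))$. By (5) and (6), in every game of the family,
$$\dot V\le-\min_i\frac{K_i}{w_i}\,q_i(\kappa V)\qquad\text{when }0<V\le R.$$
Integration and Lemma 2(a) give
$$\sup_dT^*(s,d)\le\int_0^R\max_i\frac{w_i}{K_i\,q_i(\kappa r)}\,dr. \tag{10}$$
We construct waveforms for which $q_i$ approaches the constant $\alpha_i=Rw_i/(K_i\Sigma)$. Note that $\sum_i\alpha_i=1$.

Let $L_j=-\log|\sin\phi_j|$. We claim that there are $\nu_j>0$ with
$$\mathbb P(\nu_iL_i<\nu_jL_j\text{ for all }j\ne i)=\alpha_i\qquad\text{for every }i. \tag{11}$$
This is an inversion of choice probabilities, and we use the usual convexity argument from discrete choice theory; compare [14]. The variables $\xi_j=-\log L_j$ are independent, identically distributed and integrable, and their law has no atoms. So
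$$\Phi(v)=\mathbb E\max_j(v_j+\xi_j)-\sum_j\alpha_jv_j$$
is continuously differentiable, with
$$\frac{\partial\Phi}{\partial v_i}=\mathbb P(v_i+\xi_i>v_j+\xi_j\text{ for all }j\ne i)-\alpha_i.$$
The function $\Phi$ is unchanged when a common constant is added to all $v_j$. It also satisfies
$$\Phi(v)\ge\big(\min_j\alpha_j\big)\big(\max_jv_j-\min_jv_j\big)+\mathbb E\xi_1.$$
Hence it has a minimizer $v$, and $\nu_j=e^{-v_j}$ satisfies (11).

Now take $s_j=\sin^{m_j}$, with odd integers $m_j=m_j(n)$ such that $m_j/n\to\nu_j$. For each $u>0$, (11) gives
$$q_i(u)=\mathbb P\big(m_jL_j-m_iL_i\ge-\log u\text{ for all }j\ne i\big)\to\alpha_i .$$
To pass to the limit in (10), we use $\mathbb P(|\sin\phi_i|\ge\frac12)=\frac23$ and $\mathbb P(|\sin\phi_j|\le z)\ge2z/\pi$ for $0\le z\le1$. For all large $n$ and all $0<u\le1$, they give
$$q_i(u)\ge\frac23\prod_{j\ne i}\Big(\frac2\pi\,u^{1/m_j}\,2^{-m_i/m_j}\Big)\ge c\sqrt u,$$
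with $c$ independent of $n$. Since $q_i$ is nondecreasing, dominated convergence applies. The right-hand side of (10) tends to $R\max_iw_i/(K_i\alpha_i)=\Sigma$. $\square$

Against large unknown externalities, the players can therefore guarantee no more than if they moved one at a time. With $w_i=K_i$, as in [1], the best guaranteed settling time tends to exactly $N$ times the ideal one as $D\to\infty$.

## IV. DUOPOLY EXAMPLE

The example in [1] uses the commensurate frequencies $27$ and $22$. We first show that Theorem 1 extends to this choice.

**Proposition 2.** *Let $N=2$ and $e_{12}e_{21}\ne0$. Let $\omega_1',\omega_2'\ge2$ be coprime integers of opposite parity, and let $s_j=b_j\sin^{m_j}$ with $b_j>0$ and $m_j$ odd. Then the conclusions of Theorem 1 hold.*

*Proof:* Define all probabilities using $\phi=(\omega_1'\psi,\omega_2'\psi)$, with $\psi$ uniform on $[0,2\pi)$. Formula (4) still holds, because characters with $k\cdot\omega'=0$ equal one on both sides.

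The map $\psi\mapsto\psi+\pi$ reverses the sign of only the odd-frequency dither, and $\psi\mapsto\pi-\psi$ reverses only the other one. This supplies the symmetry used in Lemma 1. It also shows that a nontrivial linear combination of the dithers is a nonzero analytic function of $\psi$, so ties have probability zero. Thus Lemmas 1 and 2 remain valid.

The upper bounds in Lemma 3 involve only the law of the single rival's dither, which is unchanged. For the lower bound, let $j\ne i$. At $\psi=\pi/\omega_j'$, the dither of player $j$ has a zero of order $m_j$, while that of player $i$ is nonzero. So $q_i(u)\ge cu^{1/m_j}$ for $0<u\le1$, and (6) gives Lemma 3(a). The proof of Theorem 1 now applies unchanged. $\square$

The pricing game used in [1], [3] is
$$J_1=5(\theta_1-30)(20-\theta_1+\theta_2),\qquad J_2=5(\theta_2-30)(\theta_1-\theta_2).$$
It has
$$\theta^*=\Big(\frac{130}3,\frac{110}3\Big),\qquad H=\begin{bmatrix}-10&5\\5&-10\end{bmatrix},\qquad e_{12}=\frac{200}3,\qquad e_{21}=\frac{100}3 .$$
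Assumption 1 holds with $w=(1,1)$ and $\gamma=5$. Both equilibrium payoffs are positive, so Proposition 1 applies to the loop without a filter. With the filter and the frequency ratio $27:22$, Proposition 2 gives $T_\varepsilon\asymp\log(1/\varepsilon)$ for sinusoids. It gives $T^*<\infty$ when both players use multiples of
$$\sin^3\phi=\tfrac34\sin\phi-\tfrac14\sin3\phi .$$

For an irrational frequency ratio, the constants can be computed explicitly. As in [1], take $K_1=K_2=0.6$ and $b_1/b_2=3/2$. Take $R=20/3$, which covers the initial condition used there. Termwise integration of the arcsine series gives, for $0\le z\le1$,
$$\mathbb P(|\sin\phi_j|\le z|\sin\phi_i|)=\frac4{\pi^2}\int_0^{\pi/2}\arcsin(z\sin\phi)\,d\phi=\frac4{\pi^2}\sum_{k\ge0}\frac{z^{2k+1}}{(2k+1)^2}. \tag{12}$$

With sinusoids, $p_i$ is given near the equilibrium by (12) at $z=b_i|G_i|/(b_j|g_{ij}|)$. The average system is therefore analytic there and has no sliding mode. Its Jacobian is
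$$\frac4{\pi^2}\operatorname{diag}\Big(\frac{K_1b_1}{b_2e_{12}},\ \frac{K_2b_2}{b_1e_{21}}\Big)H,$$
with eigenvalues approximately $-0.0257$ and $-0.0776$. Along the slow mode, each further decimal digit of accuracy takes about $90$ seconds.

With $s_j=b_j\sin^3$, use the bounds $|g_{12}|\le100$ and $|g_{21}|\le200/3$, valid for $\|x\|\le R$. By (1) and (12), a leading player has $p_i\ge\frac4{\pi^2}(V/20)^{1/3}$. Then (5) and Lemma 2(a) give
$$T^*\le\frac{\pi^2}{2.4}\int_0^{20/3}\Big(\frac{20}r\Big)^{1/3}dr<60 .$$
So the actual loop reaches any prescribed accuracy within $60$ seconds, and keeps it, once the tuning is fine enough for that accuracy.

## V. CONCLUSIONS

In relay NES, the response of each player near the equilibrium is governed by how flatly the dithers of its rivals vanish. For diagonally dominant games with generic externalities and rationally independent frequencies, condition (8) characterizes a finite settling time. Meeting it in every such game takes $\lfloor N^2/2\rfloor+2$ sine harmonics. Even with the best waveforms, large unknown externalities make the players' reaching times add up.

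The lower bounds concern the loop (2) with separated time scales. They do not apply to schemes that low-pass filter the estimate before the nonlinearity, such as [6]. Measurement noise, and dithers that are synchronized among three or more players, are not treated here.
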